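\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\dd}{\mathsf{d}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE \bf The Exact Norm-Independent Threshold for Spatial Uniformity of Reaction-Diffusion PDEs with Periodic Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solutions of reaction-diffusion PDEs with periodic boundary conditions may become spatially uniform without approaching any equilibrium. When the Jacobian of the reaction is measured in a Euclidean norm, this behaviour is governed by the spectral gap $\lambda$ of the Laplacian. In this paper, the constant that replaces $\lambda$ when the norm and the number of species are arbitrary is determined for every period lattice, in every dimension. It equals $\kappa=(2\pi/\ell)^2$, where $\ell$ is the least possible length of the longest Gram--Schmidt vector of a lattice basis. First, for unit diffusion and a bounded Jacobian with matrix measure at most $\gamma<\kappa$ in some norm, all solutions are shown to converge to their spatial mean at every rate below $\kappa-\gamma$. A version for unequal diffusion coefficients holds in diagonally weighted $\ell_p$ norms. Next, for every $\gamma>\kappa$, a smooth system with sufficiently many species and $\ell_\infty$ measure at most $\gamma$ is constructed that has a nonuniform equilibrium, stable up to translation. On intervals and boxes $\kappa=\lambda$, which for unit diffusion yields a necessary and sufficient condition for robust convergence. In general, the largest value of $\lambda/\kappa$ is $4/3$ in 2D, $3/2$ in 3D, and of order $N^2$ in dimension $N$.
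\end{abstract}

\section{INTRODUCTION}

Diffusion tends to remove spatial variation from a process, whereas reaction may amplify it. For example, consider the Partial Differential Equation (PDE)
\begin{equation}\label{eq:scalar}
\mbf{u}_t(t,x)=\mbf{u}_{xx}(t,x)+\gamma\mbf{u}(t,x),\qquad x\in(-1,1),
\end{equation}
with periodic boundary conditions. For $0<\gamma<\pi^2$ the origin is unstable, yet every solution approaches its own spatial mean $\mcl{S}\mbf{u}(t)$ at rate $\pi^2-\gamma$. Jagt, Chernyshenko and Peet~\cite{jcp} formalized this behaviour as exponential stability of the trajectories defined by $\mcl{S}$. They showed how to certify it for linear 1D PDEs, using a Partial Integral Equation (PIE) representation and a quadratic Lyapunov functional. PIE stability tests have since been developed for linear PDEs on boxes as well~\cite{jp}.

In most applications, however, the uniform trajectories of interest are produced by a nonlinear reaction, as in a chemical or genetic oscillator. Moreover, in more than one dimension the repeating cell need not be a box, and hexagonal cells are standard in the study of patterns. We therefore consider $n$ species evolving as
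\begin{align}\label{eq:pde}
\mbf{u}_t(t,x)&=D\Delta\mbf{u}(t,x)+f(t,\mbf{u}(t,x)), & x&\in\R^N,\\
\mbf{u}(t,x+b)&=\mbf{u}(t,x), & b&\in\Lambda,\notag
\end{align}
where $\Lambda$ is an arbitrary lattice of periods. We ask how fast the reaction may separate nearby states before $\mbf{u}(t)-\mcl{S}\mbf{u}(t)$ can fail to decay.

The classical answers compare a Lipschitz constant of $f$ with the spectral gap $\lambda$ of $-\Delta$~\cite{othmer,chs}. Arcak~\cite{arcak} replaced this comparison by a Lyapunov inequality on the Jacobian $\partial f$. For $D=I$, it requires the matrix measure $\mu(\partial f)$ in some weighted Euclidean norm to be uniformly below $\lambda$. His proof, written for Neumann conditions, applies equally to periodic ones, and~\eqref{eq:scalar} shows that the constant is optimal.

Unfortunately, Euclidean norms may badly overestimate the growth that a reaction can produce. The growth rate of a family of Jacobians is recovered only by optimizing over all norms~\cite{mp}, and simple biochemical models are contractive in a diagonally weighted $\ell_1$ norm but in no such $\ell_2$ norm~\cite{as13}. Aminzare and Sontag showed that a negative weighted $\ell_p$ measure implies uniformity on any smooth bounded domain~\cite{as13}, although this condition excludes autonomous oscillations. They also obtained a spectral gap condition for weighted $\ell_1$ norms on an interval with Neumann conditions, and left the general non-Euclidean problem open~\cite{as16} (see also~\cite{as14}). For networks of ODEs, $\ell_p$ conditions that match the linear threshold have been proposed in~\cite{jcb}.

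For periodic boundary conditions, then, we face several questions. Does $\mu(\partial f)\le\gamma<\lambda$ imply convergence in every norm? If not, which constant should replace $\lambda$? And beyond that constant, does convergence fail for an open set of initial states?

In this paper, we answer these questions for every lattice. In Sec.~\ref{sec:lattice}, we define a constant $\kappa\le\lambda$ in terms of the Gram--Schmidt lengths of bases of $\Lambda$. In Sec.~\ref{sec:below}, we prove that, for bounded Jacobians, $\mu(\partial f-\kappa D)\le-c<0$ implies convergence at every rate below $c$ (Thm.~\ref{thm:below}). This holds in any norm if $D=I$, and in diagonally weighted $\ell_p$ norms if $D\succeq0$ is diagonal. In Sec.~\ref{sec:above}, we prove that $\kappa$ cannot be increased for any lattice: for each $\gamma>\kappa$, some system with $D=I$ and $\mu_\infty(\partial f)\le\gamma$ has a stable pattern (Thm.~\ref{thm:above}). Finally, in Sec.~\ref{sec:examples}, we derive an exact robust criterion for $D=I$ on intervals and boxes, and show that on hexagonal cells stable patterns exist below the spectral gap.

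The constant $\kappa$ is thus the exact threshold over all norms and all numbers of species. The number of species in our patterns is large and depends on $\Lambda$ and $\gamma$. Where $\kappa<\lambda$, we do not determine the threshold for a fixed $n$ or a fixed non-Euclidean norm.

Several ingredients come from earlier work. Sec.~\ref{sec:below} applies an analytic form of reflection coupling~\cite{lr}, one direction at a time. Comparing a solution at two points with the sine of their distance is familiar from spectral gap estimates~\cite{cw,ac}. That Markovian couplings can fail to attain the spectral gap was shown in~\cite{bk}. Our reactions are built using the Lipschitz extension theorem of McShane~\cite{mcshane}.

\section{Notation}

Let $|\cdot|$ denote the Euclidean norm. For a norm $\|\cdot\|$ on $\R^n$ and its induced matrix norm, the matrix measure is
\begin{equation}\label{eq:mu}
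\mu(J):=\lim_{K\to\infty}\bigl(\|KI+J\|-K\bigr).
\end{equation}
The limit is monotone, and hence uniform on compact sets of matrices. We write $\mu_p$ for the measure of the $\ell_p$ norm $\|\cdot\|_p$.

For a lattice $\Gamma$, let $\sv(\Gamma)$ be the length of a shortest nonzero vector, and let $\Gamma^*$ be the dual lattice in the span of $\Gamma$. Throughout, $\Lambda\subset\R^N$ has rank $N$, and $\T:=\R^N/\Lambda$ carries the normalized Lebesgue measure. We set $\mcl{S}\mbf{u}:=\int_\T\mbf{u}\,dx$. The spectral gap of $-\Delta$ on $\T$ is $\lambda:=4\pi^2\sv(\Lambda^*)^2$.

For a compact convex set $\mcl{J}\subset\R^{n\times n}$, let $\mcl{F}(\mcl{J})$ be the set of $f:[0,\infty)\times\R^n\to\R^n$ such that $f(t,v)$ and its Jacobian $\partial f(t,v)$ in $v$ are continuous, with $\partial f(t,v)\in\mcl{J}$. Solutions of~\eqref{eq:pde} are continuous for $t\ge0$ and classical for $t>0$.

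\section{A Constant Associated with the Period Lattice}\label{sec:lattice}

In this section, we define the threshold $\kappa$ and compare it with the spectral gap. The length on which it is based is known in lattice cryptography as the Gram--Schmidt minimum~\cite{gpv}.

\begin{defn}\label{defn:kappa}
For an ordered basis $b_1,\dots,b_N$ of $\Lambda$, let $W_i:=\operatorname{span}\{b_1,\dots,b_i\}$, $W_0:=\{0\}$, and $l_i:=\operatorname{dist}(b_i,W_{i-1})$. We define
\begin{equation*}
\ell:=\inf_{\text{bases}}\ \max_{1\le i\le N}l_i,\qquad \kappa:=(2\pi/\ell)^2 .
\end{equation*}
A \emph{factor} of $\Lambda$ is a lattice $\Gamma=P\Lambda$, where $P$ is the orthogonal projection onto $V=W^\perp$, and $W\neq\R^N$ is spanned by a possibly empty set of vectors in $\Lambda$.
\end{defn}

We will use a basis to prove convergence, and a factor to construct patterns. The following elementary property of Korkine--Zolotarev bases (see e.g.~\cite{lls} for these bases) is the reason that the two resulting bounds agree.

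\begin{lem}\label{lem:minmax}
The infimum defining $\ell$ is attained, and $\ell=\max_\Gamma\sv(\Gamma)$, where $\Gamma$ ranges over the factors of $\Lambda$.
\end{lem}
\begin{proof}
Fix a basis and a factor, and let $i$ be the first index with $b_i\notin W$. Then $W_{i-1}\subseteq W$, so $0<|Pb_i|\le l_i$. Hence $\sv(\Gamma)\le\max_il_i$ for every basis and every factor.

Conversely, choose successively $b_i\in\Lambda\setminus W_{i-1}$ at minimal distance from $W_{i-1}$. By induction, $b_1,\dots,b_i$ generate $\Lambda\cap W_i$, so we obtain a basis. For this basis, $l_i=\sv(\Gamma)$ for the factor defined by $W=W_{i-1}$. Taking $i$ to maximize $l_i$ gives equality.
\end{proof}

Using this lemma, we can express the largest discrepancy between $\kappa$ and $\lambda$ through the Berg\'e--Martinet constants $\beta_m:=\sup\sv(\Gamma)\sv(\Gamma^*)$, where the supremum is over lattices of rank $m$.

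\begin{prop}\label{prop:ratio}
For every lattice $\kappa\le\lambda$, with equality if $\Lambda=L_1\Z\times\dots\times L_N\Z$. Moreover,
\begin{equation*}
\sup_{\Lambda\subset\R^N}\lambda/\kappa=\max_{1\le m\le N}\beta_m^2 .
\end{equation*}
\end{prop}
\begin{proof}
We have $\lambda/\kappa=(\ell\sv(\Lambda^*))^2$. Take an optimal basis and $0\ne\xi\in\Lambda^*$, and let $i$ be the first index with $\xi\cdot b_i\neq0$. Then $\xi\perp W_{i-1}$, so $1\le|\xi\cdot b_i|\le|\xi|\ell$. Thus $\kappa\le\lambda$. For a rectangular lattice, $\ell\le\max_iL_i=1/\sv(\Lambda^*)$, giving equality.

Next, let $\Gamma$ be a factor with $\sv(\Gamma)=\ell$, of rank $m$. Since $\Gamma^*=\Lambda^*\cap V$, we have $\ell\sv(\Lambda^*)\le\sv(\Gamma)\sv(\Gamma^*)\le\beta_m$. Conversely, any $\Gamma$ of rank $m$ is a factor of $\Lambda=\Gamma\times\epsilon\Z^{N-m}$. For small $\epsilon$, this lattice satisfies $\ell\ge\sv(\Gamma)$ and $\sv(\Lambda^*)=\sv(\Gamma^*)$.
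\end{proof}

It is known that $\beta_1^2=1$, $\beta_2^2=4/3$ and $\beta_3^2=3/2$~\cite{bm}. Minkowski's theorem gives $\beta_m\le m$. The Conway--Thompson theorem gives self-dual lattices with $\sv(\Gamma)^2\ge c_0m$ for an absolute $c_0>0$~\cite[Ch.~II]{mh}. The supremum in Prop.~\ref{prop:ratio} is therefore of order $N^2$.

\section{Convergence Below the Threshold}\label{sec:below}

Having defined $\kappa$, we now show that it may be used in place of the spectral gap for non-Euclidean norms. We use the stability notion of~\cite{jcp}, stated in $L_p$ and uniformly over a class of reactions.

\begin{defn}\label{defn:stab}
We say that \emph{uniform trajectories are exponentially stable in $L_p$ with rate $\alpha>0$} for $\{D,\mcl{J}\}$ if there exists $M$ such that
\begin{equation*}
\|\mbf{u}(t)-\mcl{S}\mbf{u}(t)\|_{L_p}\le Me^{-\alpha t}\|\mbf{u}(0)-\mcl{S}\mbf{u}(0)\|_{L_p}
\end{equation*}
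for all $t\ge0$, all $f\in\mcl{F}(\mcl{J})$, and all solutions of~\eqref{eq:pde}.
\end{defn}

When species diffuse at different speeds, the norm must be compatible with $D$, in the following sense.

\begin{defn}\label{defn:adm}
For $p\in[1,\infty]$, a norm is \emph{$p$-admissible for $D$} if $\R^n$ splits into blocks $v=(v^1,\dots,v^r)$ such that $D$ acts on block $j$ as a scalar $d_j\ge0$, and
\begin{equation*}
\|v\|=\bigl\|\bigl(\|v^1\|_{(1)},\dots,\|v^r\|_{(r)}\bigr)\bigr\|_p
\end{equation*}
for some norms $\|\cdot\|_{(j)}$ on the blocks.
\end{defn}

If $D=I$, every norm is $p$-admissible for every $p$, using a single block. If $D\succeq0$ is diagonal, every diagonally weighted $\ell_p$ norm is $p$-admissible. In the remainder of this section, we fix a $p$-admissible norm and suppose that
\begin{equation}\label{eq:hyp}
\mu(J-\kappa D)\le-c<-\alpha<0,\qquad\forall J\in\mcl{J}.
\end{equation}
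For a solution $\mbf{u}$ with $f\in\mcl{F}(\mcl{J})$, define
\begin{equation*}
\Theta(t,h):=\|\mbf{u}(t,\cdot+h)-\mbf{u}(t,\cdot)\|_{L_p}.
\end{equation*}
This function is even, subadditive and $\Lambda$-periodic in $h$. The following lemma shows that if $\Theta$ decays for one shift of length at most $\ell$, then it also decays for shorter shifts in the same direction.

\begin{lem}\label{lem:direction}
Suppose~\eqref{eq:hyp} holds, and let $|\mbf{e}|=1$ and $0<l\le\ell$. There exists $M_1$, independent of $f$, $\mbf{u}$ and $\vartheta$, such that if
\begin{equation*}
\sup_h\Theta(0,h)\le\vartheta,\qquad\Theta(t,l\mbf{e})\le\vartheta e^{-\alpha t}\quad\forall t\ge0,
\end{equation*}
then $\Theta(t,s\mbf{e})\le M_1\vartheta e^{-\alpha t}$ for all $|s|\le l/2$ and $t\geq 0$.
\end{lem}
\begin{proof}
Fix $c'\in(\alpha,c)$. By~\eqref{eq:mu} and~\eqref{eq:hyp}, we can choose $\kappa'\in(0,\kappa)$ and $K\ge c'+\kappa'\max_jd_j$ such that
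\begin{equation}\label{eq:K}
\|KI+J-\kappa'D\|\le K-c',\qquad\forall J\in\mcl{J}.
\end{equation}
For $(x,s)\in\T\times[0,l]$, let
\begin{equation*}
\omega(t,x,s):=\mbf{u}(t,x+\tfrac s2\mbf{e})-\mbf{u}(t,x-\tfrac s2\mbf{e}).
\end{equation*}
Let $\Delta_\perp:=\Delta-(\mbf{e}\cdot\nabla)^2$. Since $4\partial_s^2\omega=(\mbf{e}\cdot\nabla)^2\omega$, we have
\begin{align*}
\omega_t&=D(\Delta_\perp+4\partial_s^2+\kappa')\omega-K\omega+g,\\
g&:=(KI+J-\kappa'D)\omega,
\end{align*}
where $J=J(t,x,s)\in\mcl{J}$ is the average of $\partial f$ over the segment joining the two values of $\mbf{u}$. Also, $\omega$ vanishes at $s=0$, and $\|\omega(t,\cdot,s)\|_{L_p}=\Theta(t,s\mbf{e})$.

Let $Q_\tau:=e^{\kappa'\tau}e^{\tau\Delta_\perp}e^{4\tau\partial_s^2}$, with Dirichlet conditions at $s=0,l$. On block $j$, the Feynman--Kac formula gives
\begin{align}\label{eq:duhamel}
\omega^j(t)={}&e^{-Kt}Q_{d_jt}\omega^j(0)+\psi^j(t)\\
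&+\int_0^te^{-K(t-\tau)}Q_{d_j(t-\tau)}g^j(\tau)\,d\tau,\notag
\end{align}
where the boundary term $\psi^j(t,\cdot,s)$ equals
\begin{equation*}
\int_0^te^{(d_j\kappa'-K)\tau}e^{d_j\tau\Delta_\perp}\omega^j(t-\tau,\cdot,l)\,\pi_{j,s}(d\tau).
\end{equation*}
Here $\pi_{j,s}$ is the law of the exit time from $(0,l)$ of the diffusion with generator $4d_j\partial_s^2$ started at $s$, restricted to exits through $l$. It has mass at most one, and is zero if $d_j=0$. The operator $e^{\tau\Delta_\perp}$ is an average of translations, and $K-d_j\kappa'\ge\alpha$. Hence $\|\psi^j(t,\cdot,s)\|_{L_p}\le\vartheta e^{-\alpha t}$.

Now let $\phi(s):=\cos(\sqrt{\kappa'}(2s-l)/4)$. Since $\sqrt{\kappa'}\,l<2\pi$, this function is strictly positive on $[0,l]$. Since $4\phi''=-\kappa'\phi$, the maximum principle gives $Q_\tau\phi\le\phi$. The operator $\phi^{-1}Q_\tau\phi$ is thus positivity preserving, contractive on $L_\infty$, and symmetric with respect to the measure $\phi^2dx\,ds$. It is therefore contractive on $L_p(\phi^2dx\,ds)$. By positivity, the same holds for functions with values in any normed space.

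Let $y(t)$ be the norm of $\omega(t)/\phi$ in $L_p(\phi^2dx\,ds)$. By admissibility, this is the $\ell_p$ norm of the corresponding norms of the blocks, so applying $Q_{d_j\tau}$ to each block does not increase it. From~\eqref{eq:K} and~\eqref{eq:duhamel}, we obtain
\begin{equation*}
y(t)\le c_1\vartheta e^{-\alpha t}+(K-c')\int_0^te^{-K(t-\tau)}y(\tau)\,d\tau,
\end{equation*}
with $c_1$ independent of $f$, $\mbf{u}$ and $\vartheta$. For any $T$, the finite quantity $Y:=\sup_{t\le T}e^{\alpha t}y(t)$ then satisfies $Y\le c_1\vartheta+\frac{K-c'}{K-\alpha}Y$. Since $c'>\alpha$, this bounds $Y$ independently of $T$. By H\"older's inequality, it follows that
\begin{equation*}
\int_0^l\Theta(t,s\mbf{e})\,ds\le c_2\vartheta e^{-\alpha t}.
\end{equation*}
Finally, $\Theta(t,s\mbf{e})\le\Theta(t,(s+s')\mbf{e})+\Theta(t,s'\mbf{e})$. For $s\in[0,l/2]$, averaging over $s'\in[0,l/2]$ gives the result with $M_1=4c_2/l$. Negative $s$ follow by evenness.
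\end{proof}

For a skew lattice, the Gram--Schmidt vectors need not be periods. However, each differs from a period by a shift in the span of the preceding ones, so Lem.~\ref{lem:direction} can be applied inductively.

\begin{thm}\label{thm:below}
Let $\mcl{J}$ be compact and convex, and let $\mu$ be the measure of a norm that is $p$-admissible for $D$. If $\mu(J-\kappa D)\le-c<0$ for all $J\in\mcl{J}$, then uniform trajectories are exponentially stable in $L_p$ for $\{D,\mcl{J}\}$ with every rate $\alpha\in(0,c)$.
\end{thm}
\begin{proof}
Choose a basis with all $l_i\le\ell$, and let $\vartheta_0:=2\|\mbf{u}(0)-\mcl{S}\mbf{u}(0)\|_{L_p}$, so that $\Theta(0,h)\le\vartheta_0$ for all $h$. We show that there are $C_i\ge1$, independent of $f$ and $\mbf{u}$, with
\begin{equation*}
\Theta(t,h)\le C_i\vartheta_0e^{-\alpha t},\qquad\forall h\in W_i .
\end{equation*}
This holds for $i=0$ with $C_0=1$. Suppose it holds for $i-1$, and let $\mbf{e}\perp W_{i-1}$ be the unit vector with $l_i\mbf{e}-b_i\in W_{i-1}$. By periodicity, $\Theta(t,l_i\mbf{e})=\Theta(t,l_i\mbf{e}-b_i)$, so Lem.~\ref{lem:direction} applies with $l=l_i$ and $\vartheta=C_{i-1}\vartheta_0$. Modulo $\Z b_i$, any $h\in W_i$ equals $h'+s\mbf{e}$ with $h'\in W_{i-1}$ and $|s|\le l_i/2$. By subadditivity, the claim holds with $C_i=(1+M_1)C_{i-1}$.

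Since $W_N=\R^N$ and $\|\mbf{u}(t)-\mcl{S}\mbf{u}(t)\|_{L_p}\le\sup_h\Theta(t,h)$, the result follows.
\end{proof}

The proof uses the inclusion $\partial f\in\mcl{J}$ only on a convex set containing the values of the solution, such as the nonnegative orthant for concentrations.

\section{Stable Patterns Above the Threshold}\label{sec:above}

In the previous section, it was shown that no pattern can persist below $\kappa$. In this section, we fix $D=I$ and any $\gamma>\kappa$, and construct a reaction $f(v)=K(F(v)-v)$ that has a stable pattern $\mbf{u}^*$. Such a reaction satisfies $\mu_\infty(\partial f)\le\gamma$ whenever
\begin{equation}\label{eq:L}
\|\partial F\|_\infty\le L:=1+\gamma/K .
\end{equation}
Moreover, $\mbf{u}^*$ is an equilibrium precisely if $\mbf{w}:=F(\mbf{u}^*)$ satisfies $\mbf{u}^*=K(K-\Delta)^{-1}\mbf{w}$. We proceed in three steps:
\begin{enumerate}
\item In Subsec.~\ref{sec:pattern}, we choose $\mbf{w}$ so that the map $\mbf{u}^*(x)\mapsto\mbf{w}(x)$ has Lipschitz constant below $L$.
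\item In Subsec.~\ref{sec:jacobian}, we prescribe the Jacobian of $F$ along the pattern, and extend $F$ to $\R^n$.
\item In Subsec.~\ref{sec:stability}, we show that this Jacobian makes the pattern stable.
\end{enumerate}

\subsection{A Pattern on a Factor of the Lattice}\label{sec:pattern}

By Lem.~\ref{lem:minmax}, there is a factor $\Gamma=P\Lambda\subset V$ with $\sv(\Gamma)=\ell$. Let $m:=\dim V$, and let $\rho$ be the Riemannian distance on $\T':=V/\Gamma$. We identify a function on $\T'$ with its composition with $P$, which is $\Lambda$-periodic on $\R^N$. This identification commutes with the Laplacian.

Fix $k>2\pi/\ell$ and $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq:slack}
k^2+(m+1)\varepsilon<\gamma,
\end{equation}
and set
\begin{equation*}
r_0:=\frac\pi k,\qquad\delta:=\frac{\ell/2-r_0}{8}>0,\qquad r_1:=r_0+4\delta .
\end{equation*}
The parameter $K$ will be taken large, and we write
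\begin{equation*}
K':=K+k^2,\qquad\eta:=K^{-m-2}.
\end{equation*}
Constants implied by $O(\cdot)$ depend only on $\Lambda,\Gamma,k,\varepsilon$. In particular, they depend on neither $K$ nor the number of species.

For $\operatorname{Re}z\ge-K/2$, the operator $R_z:=K(K+z-\Delta)^{-1}$ is convolution on $\R^N$ with the even kernel
\begin{equation*}
G_z(y):=K\int_0^\infty e^{-(K+z)t}(4\pi t)^{-N/2}e^{-|y|^2/4t}\,dt .
\end{equation*}
Let $\bar G:=G_{-K/2}$. Its moment of order $2m+4$ is $O(\eta)$, so
\begin{equation}\label{eq:tail}
|G_z|\le\bar G,\quad\int\bar G=2,\quad\int_{|y|>\delta}\bar G=O(\eta).
\end{equation}

Define a translation-invariant function on $\T'\times\T'$ by
\begin{equation*}
\dd(x,x'):=2\sin\bigl(\tfrac12\min\{k\rho(x,x'),\pi\}\bigr).
\end{equation*}
This is a metric, being a concave nondecreasing function of $\rho$ that vanishes only at zero. It satisfies $\dd\le k\rho$ and $\rho=O(\dd)$.

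When $k^2<\lambda$, no nonconstant plane wave of wavenumber at most $k$ is periodic. The key observation is that such a wave can nevertheless be placed on a ball of radius $\ell/4$, in any direction, without exceeding the metric $\dd$.

\begin{lem}\label{lem:waves}
For each of the following conditions, there is a smooth $w:\T'\to\R$ that satisfies it, with $|w|\le1+\eta$ and $|w(x)-w(x')|\le(1+\eta)\dd(x,x')$ for all $x,x'$.
\begin{enumerate}
\item[(a)] Given $a\in\T'$ and $\xi\in V$ with $|\xi|\le k$, we have $w(a+y)=\sin(\xi\cdot y)$ for $|y|\le r_1/2+\delta$.
\item[(b)] Given $a_+,a_-$ with $\rho(a_+,a_-)\ge r_1$, we have $w=\pm1$ within distance $\delta$ of $a_\pm$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), prescribe $w(a+y)=\sin(\xi\cdot y)$ for $|y|\le\ell/4=r_1/2+2\delta$. On this ball, $\rho(a+y,a+y')=|y-y'|$, because $\sv(\Gamma)=\ell$. The inequality
\begin{equation*}
|\sin\theta-\sin\theta'|\le2\sin\bigl(\tfrac12\min\{|\theta-\theta'|,\pi\}\bigr)
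\end{equation*}
then shows that $w$ is $1$-Lipschitz for $\dd$ on the ball. For (b), prescribe $w=\pm1$ within distance $2\delta$ of $a_\pm$. These two sets are at distance at least $r_0$, where $\dd=2$, so again $w$ is $1$-Lipschitz.

A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant~\cite{mcshane}. Extend $w$ in this way, truncate it to $[-1,1]$, and convolve with an even mollifier of radius at most $\delta$. Both bounds are preserved, since $\dd$ is translation invariant. This proves (b). In case (a), the convolution multiplies the wave on the smaller ball by a constant that tends to one with the radius of the mollifier. Dividing by this constant gives the result.
\end{proof}

These functions satisfy $|\nabla w|\le(1+\eta)k$. Plane waves are eigenfunctions of $R_0$ on $\R^N$, and $\nabla R_0w=R_0\nabla w$. By~\eqref{eq:tail}, a function of type (a) therefore satisfies
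\begin{equation}\label{eq:grad}
\nabla R_0w(a+y)=\frac{K\cos(\xi\cdot y)}{K+|\xi|^2}\,\xi+O(\eta),\quad|y|\le\frac{r_1}2 .
\end{equation}
Likewise, a function of type (b) satisfies $R_0w(a_\pm)=\pm1+O(\eta)$. We have no such control elsewhere on the torus. In the $\ell_\infty$ norm, however, it suffices that each pair of points is well separated by one species.

\begin{lem}\label{lem:family}
For large $K$, there are $\sigma=K/K'-O(\eta)$ and finitely many functions $w_j$ as in Lem.~\ref{lem:waves} such that
\begin{equation*}
\max_j|R_0w_j(x)-R_0w_j(x')|\ge\sigma\,\dd(x,x'),\quad\forall x,x'\in\T'.
\end{equation*}
\end{lem}
\begin{proof}
Let $r:=\rho(x,x')>0$. If $r\le r_1$, write $x=a+r\mbf{e}/2$ and $x'=a-r\mbf{e}/2$ with $|\mbf{e}|=1$. Take $w$ of type (a) with $\xi=\min\{k,\pi/r\}\mbf{e}$, so that $2\sin(|\xi|r/2)=\dd(x,x')$. Integrating~\eqref{eq:grad} from $x'$ to $x$, and using $r=O(\dd(x,x'))$, we find
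\begin{equation*}
R_0w(x)-R_0w(x')\ge\bigl(K/K'-O(\eta)\bigr)\dd(x,x').
\end{equation*}
If $r\ge r_1$, then $\dd(x,x')=2$, and a function of type (b) gives the same bound. Similarly, for any $a$ and unit vector $\mbf{e}\in V$, type (a) with $\xi=k\mbf{e}$ gives
\begin{equation*}
\mbf{e}\cdot\nabla R_0w(a)\ge\bigl(K/K'-O(\eta)\bigr)k .
\end{equation*}
Choose $\sigma=K/K'-O(\eta)$ strictly below all these factors.

By compactness of the set of pairs $(a,\mbf{e})$, finitely many functions achieve $\max_j\mbf{e}\cdot\nabla R_0w_j(a)>\sigma k$ for all $(a,\mbf{e})$. Their gradients are uniformly continuous and $\dd\le k\rho$, so they give the claim whenever $\rho(x,x')<r_2$, for some $r_2>0$. The pairs with $\rho(x,x')\ge r_2$ form a compact set. It is covered by the open sets on which $R_0w(x)-R_0w(x')>\sigma\dd(x,x')$, so finitely many further functions suffice.
\end{proof}

To control the stability of the pattern, we add species that measure its local displacement. Choose a list $\mbf{e}_1,\dots,\mbf{e}_q$ that is a concatenation of orthonormal bases of $V$, such that every unit vector of $V$ lies within $\varepsilon/(2K)$ of some $\mbf{e}_i$. Completing each point of a net to a basis achieves this with $q=O(K^m)$. Choose also a finite smooth partition of unity $\{\chi_a\}$ on $\T'$, indexed by points $a$, with $\chi_a$ supported within distance $\eta$ of $a$. For each pair $(a,i)$, add to the family a function $w_{(a,i)}$ of type (a), with centre $a$ and $\xi=k\mbf{e}_i$.

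Let $\mbf{w}:\T'\to\R^n$ collect all the functions, and define
\begin{equation*}
\mbf{u}^*:=R_0\mbf{w}.
\end{equation*}
By Lem.~\ref{lem:family}, $\mbf{u}^*$ is a smooth embedding of $\T'$ in $\R^n$, and
\begin{equation}\label{eq:lip}
\|\mbf{w}(x)-\mbf{w}(x')\|_\infty\le\frac{1+\eta}{\sigma}\|\mbf{u}^*(x)-\mbf{u}^*(x')\|_\infty .
\end{equation}
Here $(1+\eta)/\sigma=1+k^2/K+O(\eta)$, which is below $L$ for large $K$.

\subsection{A Reaction with Prescribed Jacobian}\label{sec:jacobian}

Having defined the pattern, we now choose the matrix $\mbf{A}(x)$ that will equal $\partial F(\mbf{u}^*(x))$. We regard $\nabla\mbf{u}^*(x)$ and $\nabla\mbf{w}(x)$ as linear maps $V\to\R^n$, so that the chain rule requires $\mbf{A}\nabla\mbf{u}^*=\nabla\mbf{w}$. We will take $\mbf{A}=\mbf{B}Z\mbf{C}$. The factor $\mbf{C}$ reads off a displacement in each direction $\mbf{e}_i$, the factor $Z$ slightly damps readings that no translation could produce, and $\mbf{B}$ displaces $\mbf{w}$ accordingly.

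Define $E:V\to\R^q$ by $(E\zeta)_i:=\mbf{e}_i\cdot\zeta$, and let $E^+:=\frac mqE^T$. Since the $\mbf{e}_i$ form $q/m$ orthonormal bases, $E^+E=I$. Also $|E^+\tau|\le m\|\tau\|_\infty$. Thus $\Pi:=EE^+$ is an orthogonal projection with $\|\Pi\|_\infty\le m$. Let
\begin{equation*}
Z:=(1-\varepsilon/K)I+(\varepsilon/K)\Pi .
\end{equation*}
Then $ZE=E$, $\|Z\|_2\le1$, and $\|Z\|_\infty\le1+m\varepsilon/K$. Finally, define $\mbf{C}_0(x):\R^n\to\R^q$ by
\begin{equation*}
(\mbf{C}_0(x)v)_i:=\frac{K'}{Kk}\sum_a\chi_a(x)v_{(a,i)} .
\end{equation*}

\begin{lem}\label{lem:BC}
For large $K$, there are smooth functions $\mbf{B}:\T'\to\R^{n\times q}$ and $\mbf{C}:\T'\to\R^{q\times n}$ such that:
\begin{enumerate}
\item $\mbf{C}\nabla\mbf{u}^*=E$, and $\mbf{C}=(I+\mbf{Y})\mbf{C}_0$ with $\|\mbf{Y}\|_\infty=O(\eta)$.
\item $\mbf{B}E=\nabla\mbf{w}$, and $\|\mbf{B}\|_\infty\le k(1+\varepsilon/K)$.
\item For all $(a,i)$, $|y|\le2\delta$ and $\tau\in\R^q$,
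\begin{equation*}
(\mbf{B}(a+y)\tau)_{(a,i)}=k\cos(k\mbf{e}_i\cdot y)\tau_i .
\end{equation*}
\end{enumerate}
\end{lem}
\begin{proof}
By~\eqref{eq:grad}, row $i$ of $\Xi:=\mbf{C}_0\nabla\mbf{u}^*$ is $\mbf{e}_i^T+O(\eta)$, so $E^+\Xi=I+O(\eta)$. The first statement then holds with
\begin{equation*}
\mbf{Y}:=(E-\Xi)(E^+\Xi)^{-1}E^+ .
\end{equation*}

We construct $\mbf{B}$ one row at a time. The convex hull of $\{\pm\mbf{e}_i\}$ contains the ball of radius $1-\varepsilon/(2K)$ in $V$, and $|\nabla w_j|\le(1+\eta)k$. For large $K$ and any $x_0$, there is therefore a row vector $\beta$ with $\beta E=\nabla w_j(x_0)$ and $\|\beta\|_1<k(1+\varepsilon/K)$. Near $x_0$, the row $\beta+(\nabla w_j(x)-\nabla w_j(x_0))E^+$ meets both requirements of the second statement. For $j=(a,i)$, the row in the third statement meets them on $|y|<3\delta$. The requirements are convex, so we may combine these local choices with a partition of unity, using only the last one on $|y|\le2\delta$.
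\end{proof}

By Lem.~\ref{lem:BC}, the matrix $\mbf{A}:=\mbf{B}Z\mbf{C}$ satisfies $\mbf{A}\nabla\mbf{u}^*=\nabla\mbf{w}$. Since $\|\mbf{C}_0\|_\infty=K'/(Kk)$, it also satisfies
\begin{equation}\label{eq:Anorm}
\|\mbf{A}\|_\infty\le1+\frac{k^2+(m+1)\varepsilon}{K}+O(K^{-2}),
\end{equation}
which by~\eqref{eq:slack} is below $L$ for large $K$. The following smooth version of McShane's theorem turns these data into a reaction.

\begin{lem}\label{lem:extend}
Let $\mbf{u}^*:\T'\to\R^n$ be a smooth embedding, and let $\mbf{w},\mbf{A}$ be smooth with $\mbf{A}\nabla\mbf{u}^*=\nabla\mbf{w}$. Suppose that $\|\mbf{A}\|_\infty\le L_0<L$, and that $\mbf{u}^*(x)\mapsto\mbf{w}(x)$ is $L_0$-Lipschitz in $\ell_\infty$. Then there is a bounded smooth $F:\R^n\to\R^n$ with
\begin{equation*}
F(\mbf{u}^*)=\mbf{w},\quad\partial F(\mbf{u}^*)=\mbf{A},\quad\sup_v\|\partial F(v)\|_\infty\le L .
\end{equation*}
\end{lem}
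\begin{proof}
We join a local extension with the prescribed Jacobian to a global Lipschitz extension, using a slowly varying cutoff. The details are given in Appx.~\ref{appx:extend}.
\end{proof}

By~\eqref{eq:lip} and~\eqref{eq:Anorm}, Lem.~\ref{lem:extend} applies for all large $K$. The reaction $f(v):=K(F(v)-v)$ then satisfies $\mu_\infty(\partial f)\le\gamma$, and $\Delta\mbf{u}^*+f(\mbf{u}^*)=(\Delta-K)\mbf{u}^*+K\mbf{w}=0$.

\subsection{Stability of the Pattern}\label{sec:stability}

The equilibrium $\mbf{u}^*$ is not isolated, since its translates are equilibria as well. We now show that translations are the only non-decaying modes of the linearization
\begin{equation*}
\mcl{L}:=\Delta-K+K\mbf{A}\quad\text{on }L_2(\T;\mathbb{C}^n).
\end{equation*}
Note that perturbations are taken on the full torus $\T$.

\begin{prop}\label{prop:spectrum}
For large $K$, zero is a semisimple eigenvalue of $\mcl{L}$, with eigenspace spanned by $\{\nabla\mbf{u}^*\zeta\mid\zeta\in V\}$. All other eigenvalues have negative real part.
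\end{prop}
\begin{proof}
We have $z-\mcl{L}=(K+z-\Delta)(I-R_z\mbf{B}Z\mbf{C})$. On $\mcl{H}:=L_2(\T;\mathbb{C}^q)$, define $\mcl{G}(z):=\mbf{C}R_z\mbf{B}Z$. Whenever $I-\mcl{G}(z)$ is invertible, so is $z-\mcl{L}$, with
\begin{equation}\label{eq:resolvent}
(z-\mcl{L})^{-1}=\tfrac1K\bigl[I+R_z\mbf{B}Z(I-\mcl{G}(z))^{-1}\mbf{C}\bigr]R_z .
\end{equation}

\emph{Comparison with a convolution.} Define $\mcl{G}_0(z)$ on $\mcl{H}$ by letting $(\mcl{G}_0(z)\tau)_i(x)$ equal
\begin{equation*}
\frac{K'}K\int_{\R^N}G_z(y)\cos(k\mbf{e}_i\cdot y)(Z\tau)_i(x+y)\,dy,
\end{equation*}
and let $\mcl{N}(z):=\mcl{G}(z)-\mcl{G}_0(z)$. Component $i$ of $(\mbf{C}_0R_z\mbf{B}Z\tau)(x)$ is
\begin{equation*}
\frac{K'}K\sum_a\chi_a(x)\int_{\R^N}G_z(y)\,\frac1k(\mbf{B}Z\tau)_{(a,i)}(x+y)\,dy .
\end{equation*}
Suppose $\chi_a(x)\ne0$ and $\eta\le\delta$. For $|y|\le\delta$, the third statement of Lem.~\ref{lem:BC} shows that the two integrands differ by $O(\eta)\bar G(y)|\tau(x+y)|$. For all $y$, each is $O(1)\bar G(y)|\tau(x+y)|$. Replacing $\mbf{C}_0$ by $\mbf{C}$ adds an error of $O(\eta)\int\bar G(y)|\tau(x+y)|\,dy$ to each component. By~\eqref{eq:tail}, every component of $\mcl{N}(z)\tau$ is thus bounded by the convolution of $|\tau|$ with a kernel of mass $O(\eta)$. Young's inequality gives
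\begin{equation}\label{eq:N}
\|\mcl{N}(z)\|=O(\sqrt q\,\eta)=O(K^{-2}),\quad\operatorname{Re}z\ge-K/2 .
\end{equation}

\emph{Spectrum of the convolution.} Let $\operatorname{Re}z\ge0$. On the Fourier mode with wave vector $\xi\in2\pi\Lambda^*$, the operator $\mcl{G}_0(z)$ acts as $\operatorname{diag}(g_i)Z$, where
\begin{equation*}
g_i=\frac{K'}2\sum_\pm\frac1{K+z+|\xi\pm k\mbf{e}_i|^2}.
\end{equation*}
For $\xi=0$, all $g_i$ equal $K'/(K'+z)$. For $\xi\neq0$, let $X:=K'+|\xi|^2$. If $K'\ge8k^2$, then
\begin{equation*}
|g_i|\le\frac{K'X}{X^2-4k^2|\xi|^2}\le\frac{K'}{K'+|\xi|^2/2}\le\frac{K'}{K'+\lambda/2}.
\end{equation*}
Let $\mcl{E}\subset\mcl{H}$ be the $m$-dimensional space of constant functions with values in the range of $\Pi$. Both $\mcl{E}$ and $\mcl{E}^\perp$ are invariant under $\mcl{G}_0(z)$. The space $\mcl{E}^\perp$ consists of the nonzero modes and the constants in $\ker\Pi$, and on the latter $Z=1-\varepsilon/K$. Hence
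\begin{equation}\label{eq:G0}
\begin{aligned}
\|(I-\mcl{G}_0(z))^{-1}|_{\mcl{E}^\perp}\|&=O(K),\\
(I-\mcl{G}_0(z))|_{\mcl{E}}&=\frac{z}{K'+z}\,I .
\end{aligned}
\end{equation}

\emph{The translation modes.} For $\zeta\in V$, Lem.~\ref{lem:BC} gives
\begin{equation}\label{eq:modes}
R_0\mbf{B}ZE\zeta=R_0\nabla\mbf{w}\,\zeta=\nabla\mbf{u}^*\zeta,
\end{equation}
and therefore $\mcl{G}(0)E\zeta=E\zeta$. Thus $\mcl{N}(0)$ vanishes exactly on $\mcl{E}$. The function $\mcl{N}$ is holomorphic on $\operatorname{Re}z>-K/2$, which $z\mapsto z/(K+z)$ maps conformally onto the unit disc. By~\eqref{eq:N} and the Schwarz lemma,
\begin{equation}\label{eq:schwarz}
\|\mcl{N}(z)|_{\mcl{E}}\|=O(K^{-2})\,|z|/|K+z| .
\end{equation}

\emph{Conclusion.} Let $\operatorname{Re}z\ge0$ and $z\ne0$. Combining \eqref{eq:N}, \eqref{eq:G0} and \eqref{eq:schwarz} with $|K'+z|\le2|K+z|$, we find
\begin{equation*}
\|\mcl{N}(z)(I-\mcl{G}_0(z))^{-1}\|=O(K^{-1}),
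\end{equation*}
uniformly in $z$. Take $K$ so large that this is at most $1/2$. Then $I-\mcl{G}(z)$ is invertible, and its inverse has norm at most $2\|(I-\mcl{G}_0(z))^{-1}\|$. By~\eqref{eq:resolvent}, $z$ is not in the spectrum of $\mcl{L}$, and $z(z-\mcl{L})^{-1}$ stays bounded as $z\downarrow0$. Since $\mcl{L}$ has compact resolvent, the pole at zero is at most simple.

Finally, let $\mcl{L}\mbf{v}=0$ and $\tau:=\mbf{C}\mbf{v}$. Then $\mbf{v}=R_0\mbf{B}Z\tau$ and $\tau=\mcl{G}(0)\tau$. The component $\tau_\perp$ of $\tau$ in $\mcl{E}^\perp$ satisfies $(I-\mcl{G}_0(0))\tau_\perp=\mcl{N}(0)\tau_\perp$. By~\eqref{eq:N} and~\eqref{eq:G0}, $\tau_\perp=0$ for large $K$. So $\tau\in\mcl{E}$, and by~\eqref{eq:modes}, $\mbf{v}$ is a combination of translation modes. Conversely, differentiating the equilibrium equation shows that these modes lie in $\ker\mcl{L}$.
\end{proof}

To pass to the nonlinear PDE, we use the generalized principle of linearized stability~\cite[Thm.~2.1]{psz} (see also~\cite[Sec.~5.1]{henry}). For $\mbf{u}_t=\Delta\mbf{u}+f(\mbf{u})$ on $\T$ with $f$ smooth, it reads as follows. Suppose that $\mbf{u}^*$ lies on a smooth finite-dimensional manifold of equilibria with tangent space $\ker\mcl{L}$ at $\mbf{u}^*$, that zero is a semisimple eigenvalue of $\mcl{L}$, and that all other eigenvalues have negative real part. Then $\mbf{u}^*$ is Lyapunov stable, and each solution starting near $\mbf{u}^*$ converges exponentially to a point of the manifold. The principle is stated in a Sobolev trace space, and parabolic smoothing transfers it to the supremum norm.

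\begin{thm}\label{thm:above}
For every lattice $\Lambda$ and every $\gamma>\kappa$, there exist $n$ and a smooth $f:\R^n\to\R^n$ with bounded Jacobian, such that the following hold for~\eqref{eq:pde} with $D=I$:
\begin{enumerate}
\item $\sup_v\mu_p(\partial f(v))\le\gamma$ for $p=\infty$, and for all sufficiently large finite $p$.
\item Every solution is bounded.
\item There is a nonconstant equilibrium $\mbf{u}^*$ that is Lyapunov stable in the supremum norm. Every solution starting sufficiently close to $\mbf{u}^*$ converges exponentially to a translate of it.
\end{enumerate}
In particular, for each $\Lambda$, Thm.~\ref{thm:below} becomes false if $\kappa$ is replaced by any larger constant.
\end{thm}
\begin{proof}
Apply the construction with some $\gamma'\in(\kappa,\gamma)$ in place of $\gamma$, and with $K$ large enough for all the preceding results. Since $\|\partial F\|_p\le n^{1/p}\|\partial F\|_\infty$, we obtain from~\eqref{eq:L} that
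\begin{equation*}
\mu_p(\partial f)\le n^{1/p}(K+\gamma')-K .
\end{equation*}
This proves the first statement. The second follows from the maximum principle, since $F$ is bounded. For the third, the translates $\mbf{u}^*(\cdot+\zeta)$, $\zeta\in V$, form an $m$-dimensional manifold of equilibria. By Prop.~\ref{prop:spectrum}, the principle of linearized stability applies to it.

Finally, given $\tilde\kappa>\kappa$, take $\gamma\in(\kappa,\tilde\kappa)$, and let $\mcl{J}$ be the closed convex hull of the Jacobians of $f$. Then $\mu_\infty(J-\tilde\kappa I)\le\gamma-\tilde\kappa<0$ on $\mcl{J}$, although $\mbf{u}^*-\mcl{S}\mbf{u}^*$ does not decay.
\end{proof}

The same construction shows that the decay rate in Thm.~\ref{thm:below} is optimal for time-varying reactions.

\begin{cor}\label{cor:rate}
Let $D=I$, $\gamma<\kappa$ and $\alpha>\kappa-\gamma$. There is a smooth reaction $f(t,v)$ with bounded Jacobian and $\mu_\infty(\partial f)\le\gamma$, for which~\eqref{eq:pde} has a solution $e^{-\alpha t}\mbf{u}^*(x)$ with $\mbf{u}^*$ nonconstant.
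\end{cor}
\begin{proof}
Let $f_0$ and $\mbf{u}^*$ be given by Thm.~\ref{thm:above} for the bound $\gamma+\alpha>\kappa$, and set $f(t,v):=e^{-\alpha t}f_0(e^{\alpha t}v)-\alpha v$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we apply the results to two families of periodic cells, letting $D=I$ throughout.

\subsection{Intervals and Boxes}

Let $\nu(\mcl{J})$ be the infimum of those $\gamma$ for which there is an $M$ such that $|v(t)|\le Me^{\gamma t}|v(0)|$ for all solutions of $\dot v=J(t)v$ with $J(t)\in\mcl{J}$ piecewise continuous. When $\kappa=\lambda$, this finite-dimensional quantity decides the nonlinear PDE problem exactly.

\begin{cor}\label{cor:exact}
Let $\mcl{J}$ be compact and convex, and let $\alpha>0$. Uniform trajectories are exponentially stable in $L_2$ with rate $\alpha$ for $\{I,\mcl{J}\}$ if $\alpha<\kappa-\nu(\mcl{J})$, and only if $\alpha\le\lambda-\nu(\mcl{J})$. On an interval or box, they are therefore exponentially stable with some rate if and only if $\nu(\mcl{J})<\lambda$.
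\end{cor}
\begin{proof}
For $\gamma>\nu(\mcl{J})$, let $\|v_0\|$ be the supremum of $e^{-\gamma t}|v(t)|$ over all $t\ge0$ and all solutions starting at $v_0$, as in the classical converse theorems (cf.~\cite{mp}). This is a norm with $\|e^{tJ}\|\le e^{\gamma t}$, and so $\mu(J)\le\gamma$, for all $J\in\mcl{J}$. Sufficiency then follows from Thm.~\ref{thm:below}.

For necessity, take $f(t,v)=J(t)v$ with $J$ continuous, and $\xi\in2\pi\Lambda^*$ with $|\xi|^2=\lambda$. Then $e^{-\lambda t}v(t)\cos(\xi\cdot x)$ is a solution with zero mean, so $|v(t)|\le Me^{(\lambda-\alpha)t}|v(0)|$. By approximation, this bound extends to piecewise continuous $J$, whence $\nu(\mcl{J})\le\lambda-\alpha$. The last statement follows from Prop.~\ref{prop:ratio}.
\end{proof}

To illustrate, consider $n$ species on the periodic interval $(-1,1)$, with $\mcl{J}=\{J\mid\|J\|_\infty\le\gamma\}$. Then $\nu(\mcl{J})=\gamma$. By Cor.~\ref{cor:exact}, uniform trajectories are exponentially stable exactly when $\gamma<\pi^2$, with every rate below $\pi^2-\gamma$, just as for the scalar PDE~\eqref{eq:scalar}.

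By contrast, the Lyapunov inequality of~\cite{arcak} is feasible for this set only if $\gamma<2\pi^2/(1+\sqrt n)$. Indeed, averaging over signed permutations shows that the Lyapunov matrix may be taken to be $I$. The matrix with first column $(\gamma,\dots,\gamma)^T$ and zeros elsewhere lies in $\mcl{J}$, and has $\mu_2=\gamma(1+\sqrt n)/2$.

\subsection{Hexagonal and Centred Cubic Cells}

For a planar lattice, let $s:=\sv(\Lambda)$, and let $A$ be the area of a cell. The basis in the proof of Lem.~\ref{lem:minmax} gives $\ell=\max\{s,A/s\}$, while $\sv(\Lambda^*)=s/A$. Thus $\kappa<\lambda$ precisely when $s^2>A$, which is an open set of lattices containing the hexagonal one.

In any dimension, Lem.~\ref{lem:minmax} gives $\ell=\sv(\Lambda)$ whenever $\Lambda$ has a basis of shortest vectors. This yields the values in Tab.~\ref{tab:values}.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
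Lattice & $\kappa$ & $\lambda$ & $\lambda/\kappa$\\\hline
$\Z^N$ & $4\pi^2$ & $4\pi^2$ & $1$\\
Hexagonal & $4\pi^2$ & $16\pi^2/3$ & $4/3$\\
Face- or body-centred cubic & $4\pi^2$ & $6\pi^2$ & $3/2$\\
$E_8$ & $4\pi^2$ & $16\pi^2$ & $4$
\end{tabular}
\caption{The threshold $\kappa$ and the spectral gap $\lambda$, for lattices scaled so that $\sv(\Lambda)=1$.}\label{tab:values}
\end{table}

Whenever $\kappa<\gamma<\lambda$, the pattern of Thm.~\ref{thm:above} cannot be detected by linearizing about uniform trajectories. Along any such trajectory $\bar u(t)$, a nonzero Fourier mode of the linearization satisfies $\dot v=(\partial f(\bar u(t))-|\xi|^2I)v$, and so decays at rate at least $\lambda-\gamma$. Nevertheless, an open set of initial states converges to a pattern. On the hexagonal cell, this can occur as soon as $\gamma$ exceeds $\frac34\lambda$.

\section{Conclusion}

In this paper, the threshold for convergence to uniform trajectories, taken over all norms and all numbers of species, was determined for reaction-diffusion PDEs with any lattice of periods. A basis with short Gram--Schmidt vectors was used to prove exponential convergence below $\kappa=(2\pi/\ell)^2$. A factor lattice with no short vectors was then used to construct stable patterns above the same value. The spectral gap is thus the correct constant on intervals and boxes, but not on general periodic cells. For lattices with $\kappa<\lambda$, it remains to determine the behaviour at $\gamma=\kappa$, the least number of species for which a pattern exists below $\lambda$, and the threshold for a fixed $p\notin\{2,\infty\}$.

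\begin{appendices}

\section{Proof of the Extension Lemma}\label{appx:extend}

In this appendix, we prove Lem.~\ref{lem:extend}. The data are fixed here, so constants may depend on $n$.

\begin{proof}
Let $\mcl{M}:=\mbf{u}^*(\T')$, and let $\varrho(v)$ be the Euclidean distance from $v$ to $\mcl{M}$. Apply McShane's theorem to each component of $\mbf{u}^*(x)\mapsto\mbf{w}(x)$, and truncate each at the extreme values it takes on $\mcl{M}$. Since the target norm is $\ell_\infty$, this gives a bounded $L_0$-Lipschitz map $F_0:\R^n\to\R^n$ with $F_0(\mbf{u}^*)=\mbf{w}$.

On a tubular neighbourhood of $\mcl{M}$, let $\mbf{u}^*(x(v))$ be the Euclidean nearest point to $v$, and define the smooth map
\begin{equation*}
F_1(v):=\mbf{w}(x(v))+\mbf{A}(x(v))\bigl(v-\mbf{u}^*(x(v))\bigr).
\end{equation*}
On $\mcl{M}$ we have $F_1=F_0$ and
\begin{equation*}
\partial F_1=\mbf{A}+(\nabla\mbf{w}-\mbf{A}\nabla\mbf{u}^*)\,\partial x=\mbf{A}.
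\end{equation*}
In particular, $\|F_1-F_0\|_\infty\le c_3\varrho$ near $\mcl{M}$, for some constant $c_3$.

Fix $\theta>0$. Choose $r>0$ so small that on $\{\varrho\le r\}$ this bound holds, $\|\partial F_1\|_\infty\le L_0+\theta$, and $\varrho$ is smooth off $\mcl{M}$. Since $\int_0^{r/2}dt/t=\infty$, there are $r'>0$ and a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,r']$, $\chi=0$ on $[r/2,\infty)$, and $|t\chi'(t)|\le\theta$. Let $F_2$ be a mollification of $F_0$ with $\|F_2-F_0\|_\infty\le r'$, so that also $\|\partial F_2\|_\infty\le L_0$. Define
\begin{equation*}
F:=\chi(\varrho)F_1+(1-\chi(\varrho))F_2 .
\end{equation*}
This map is smooth and bounded, and equals $F_1$ near $\mcl{M}$. Wherever $\chi'(\varrho)\ne0$, we have $\varrho\ge r'$, and therefore $\|F_1-F_2\|_\infty\le(c_3+1)\varrho$. Since $\|\nabla\varrho\|_1\le\sqrt n$, it follows that
\begin{equation*}
\|\partial F\|_\infty\le L_0+\theta+\sqrt n\,(c_3+1)\theta ,
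\end{equation*}
which is at most $L$ for small $\theta$.
\end{proof}

\end{appendices}

\end{document}
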